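# Deep Signals with Shallow Sublevel Sets: Depth Bounds for Dyadic Tree Regularization

Claude

*Autonomous unpublished manuscript*

***Abstract*—Dyadic tree regularization treats a signal as simple when its sublevel sets have simple trees. We ask what this implies about the tree needed for the signal itself. If every sublevel set of a $d$-dimensional signal has a dyadic tree of height $k$, we show that the signal has one of height at most $3k\sqrt d$, and that the factor $\sqrt d$ is necessary up to logarithms. The lower bound comes from a function of $d$ variables that can be compared with any constant by reading $O(\sqrt d\log^3 d)$ variables, but cannot be evaluated without reading all $d$. Evaluation can therefore be nearly quadratically harder than comparison, and a quadratic gap is the largest possible. For the regularizer with edge parameter $0<s<1$ on $N$ pixels, the corresponding gap is a power of $N$ with exponent $s(1-d^{-1/2+o(1)})$. For images, its exact order is $N^{s(1-s)/2}$.**

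***Index Terms*—Dyadic trees, sublevel sets, query complexity, multidimensional signal processing.**

## I. Introduction and Prior Work

A signal $f$ is determined by its sublevel sets $S_\gamma=\{x:f(x)\le\gamma\}$. Xiang and Ramadge [1] use this fact to turn a complexity measure $\Phi$ for dyadic trees into an image regularizer,

$$\int\Phi(T_\gamma)\,d\gamma, \tag{1}$$

where the tree $T_\gamma$ represents $S_\gamma$. This extends penalties developed for classification [2] and for the estimation of a single level set [3].

In one dimension, a signal needs a tree exactly as deep as its deepest sublevel set. In higher dimensions, different thresholds may call for different orders of cuts. Their demands are not independent, since the sets $S_\gamma$ are nested. This raises two questions. (a) If every sublevel set has a shallow tree, must the signal have one? (b) How far can (1), with all trees taken from one dyadic structure, exceed the complexity of the individual sets in the edge preserving range $0<s<1$?

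Our main contribution answers (a) up to logarithmic factors. We construct a function for which every comparison "$f(x)\le\gamma$?" reads about $\sqrt d$ coordinates, although finding $f(x)$ requires all $d$. The same construction, with a matching upper bound, answers (b) in high dimensions. For images we answer (b) up to a constant.

The closest earlier results known to us separate decision trees from partitions into subcubes [4]–[6]. We need a much more constrained object: the parts must be ordered so that *every initial union is itself a shallow decision tree*. We know of no published separation under this constraint.

Section II reviews the background and Section III defines the quantities to be compared. Section IV states the depth bounds, and Section V gives the construction. Section VI applies the results to the regularizer, and Section VII concludes.

## II. Background

### A. Dyadic Trees and the Regularizer

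Let $M=2^m$ and $N=M^d$. A *signal* is a real function on $[0,1)^d$ that is constant on each of the $N$ pixels of side $1/M$. Logarithms are to base 2.

A *dyadic box* prescribes some initial binary digits, at most $m$, of each coordinate. Its *depth* is the total number of prescribed digits. A *dyadic tree* has root $[0,1)^d$ and halves each internal node in one coordinate. Equivalently, it reads the next digit of that coordinate. A tree *represents* a signal that is constant on its leaves. We identify sets with their indicators.

A *dyadic structure* $\mathfrak T$ is a tree whose leaves are the pixels. Its smallest pruning that represents $S_\gamma$ is denoted by $\mathfrak T_\gamma$.

Fix $0<s<1$. As in [1], a single node tree has $\Phi(T)=0$, and otherwise

$$\Phi(T)=\sum_{\text{leaves }L}|L|^{1-s},\qquad\text{so that}\quad 1\le\Phi(T)\le 2^{s\,\mathrm{height}(T)}. \tag{2}$$

Splitting $R$ increases this sum by $(2^s-1)|R|^{1-s}$. Hence

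$$(2^s-1)\Psi(T)\le\Phi(T)\le2^s\Psi(T),\qquad \Psi(T)=\sum_{\text{internal }R}|R|^{1-s}. \tag{3}$$

### B. Decision Trees and Subcube Partitions

Let $F$ be a function on a product $\Sigma_1\times\dots\times\Sigma_d$ of finite alphabets. Its query complexity $Q(F)$ is the number of coordinates that an optimal deterministic algorithm reads in the worst case.

Suppose that the domain is partitioned into subcubes, each fixing at most $k$ coordinates, on which $F$ is constant. A classical certificate argument gives $Q(F)\le k^2$ (see [7]). Göös, Pitassi and Watson [4] constructed Boolean functions with such a partition that need $k^{3/2}$ queries, up to logarithms. Ambainis and Kokainis [5] and Kothari [6] improved this to $k^{2-o(1)}$.

Our upper bounds adapt the certificate argument. From [4] we also take the idea of an adversary whose answers point to earlier queries.

### C. Quorum Systems and Crossing Paths

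A quorum system is a family of pairwise intersecting sets. Naor and Wool [8] built efficient systems from horizontal and vertical crossings of a grid. Naor and Wieder [9] studied how to find such crossings under random failures, and how to maintain the system as its members change.

We use the same intersection principle. Our crossings, however, must be found quickly on every input, and the accepted family may only shrink over time. We find them by a multiscale version of the staircase elimination familiar from saddlepoint search [10].

## III. Two Ways to Measure a Signal

### A. Depth

Let $D(f)$ be the least height of a dyadic tree representing $f$. Define

$$D_{\rm lev}(f)=\max_\gamma D(S_\gamma),\qquad Q_{\rm lev}(F)=\max_\gamma Q(\{F\le\gamma\}).$$

Clearly $D_{\rm lev}\le D$ and $Q_{\rm lev}\le Q$.

Running the trees of two consecutive thresholds partitions each set $F^{-1}(\gamma)$ into subcubes that fix at most $2Q_{\rm lev}(F)$ coordinates. A gap between $Q$ and $Q_{\rm lev}$ thus gives a gap of the kind in Section II-B. The converse fails: the functions of [4]–[6] take two values, so they have $Q=Q_{\rm lev}$.

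### B. Regularization Cost

Let $\Phi^*(S)$ be the minimum of $\Phi$ over trees representing $S$, and put

$$E(f)=\min_{\mathfrak T}\int\Phi(\mathfrak T_\gamma)\,d\gamma,\qquad E_{\rm lev}(f)=\int\Phi^*(S_\gamma)\,d\gamma .$$

The first quantity is the adaptive regularizer of [1]. The second lets each threshold choose its own tree. We write

$$\rho_{d,s}(N)=\sup_f E(f)/E_{\rm lev}(f),$$

where $f$ ranges over nonconstant signals. By (2), $1\le\rho_{d,s}(N)\le N^s$.

## IV. Depth Bounds

### A. An Upper Bound

Nesting bounds the depth of a signal independently of its number of gray levels.

**Theorem 1.** *Every real valued $F$ satisfies $Q(F)\le Q_{\rm lev}(F)^2$. Every signal with $D_{\rm lev}(f)=k$ satisfies*

$$D(f)\le\min\{k^2,\ 3k\sqrt d\}.$$

The proof is in Appendix A.

### B. A Matching Lower Bound

By Theorem 1, a function that needs all $d$ coordinates has a threshold that needs at least $\sqrt d$. Our main result shows that this is nearly attained. Put $\kappa_d=\lceil C_0\sqrt d\log^3d\rceil$, where $C_0$ is a sufficiently large absolute constant.

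**Theorem 2.** *For every $d\ge2$ there is an integer valued function $F$ of $d$ variables, with alphabets of size at most $2\,d!$, such that*

$$Q(F)=d,\qquad Q_{\rm lev}(F)\le\kappa_d .$$

Compared with [5], [6], this imposes the ordering constraint and loses only a polylogarithmic factor, but it uses larger alphabets. Large alphabets occur naturally for signals, since each coordinate carries $m$ digits.

**Corollary 1.** *Let $B=\lceil\log(2\,d!)\rceil$ and $m\ge2B$. There is a signal $f$ with values in $\{1,\dots,V\}$, where $V$ depends only on $d$, such that*

$$D_{\rm lev}(f)\le\kappa_dm,\qquad D(f)\ge dm/2.$$

*Moreover, in every dyadic structure, each dyadic cube of side $2^{B-m}$ contains a node on which $f$ is not constant.*

Appendix B gives the proof. At every resolution $m\ge2B$, the largest ratio $D/D_{\rm lev}$ therefore lies between $c\sqrt d/\log^3d$ and $3\sqrt d$, with $c>0$ absolute.

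## V. The Construction

Each coordinate of the input will state a history, namely the order in which coordinates were read up to and including itself. The value of $F$ will be the longest history supported by a quorum of coordinates.

A coordinate cannot testify about events after it was read. Quorums must therefore keep intersecting in unread coordinates. They must also continue to support all earlier events, and remain quick to recognize. We begin with the device that makes these requirements compatible.

### A. A Monotone Walk

Let $r=2^h$, let $q\ge2h$ be a power of two, and set $b_\ell=\max\{1,2^\ell/q\}$. Consider an $r\times r$ binary array $z$, with row index $i$ increasing downward and column index $j$ increasing to the right. A cell is *open* if its entry is 1.

Start at $(0,0)$ and repeat the following step.

1. If the current cell is open, increase $j$ by one. Otherwise increase $i$ by one.
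2. Let $2^\nu$ be the largest power of two dividing the increased index. Round the *other* index down to a multiple of $b_\nu$.

We call $\nu$ the *order* of the step. The walk stops with $H(z)=1$ if $j$ reaches $r$, and with $H(z)=0$ if $i$ reaches $r$.

For $0\le\ell\le h$, an *$\ell$-square* is an aligned dyadic subarray of side $2^\ell$. It divides into at most $q$ *$\ell$-bands*, each consisting of $b_\ell$ consecutive rows of the square. The 0-bands are the cells. For $\ell<h$, each $\ell$-band lies in a unique $(\ell+1)$-band, its parent, whose area is at most four times as large.

**Lemma 1.** *The walk terminates and has the following properties.*

1. *It visits at most $4r/2^\ell$ of the $\ell$-squares, for each $\ell$.*
2. *$H$ is nondecreasing in $z$.*
3. *If $H(z)=H(z')=1$, then $z_{ij}=z'_{ji}=1$ for some $i,j$.*
4. *If one row of a band is entirely open, then opening the rest of the band does not change $H$.*

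Appendix C gives the proof. The rounding is there to provide property 4, which lets a single row stand in for a whole band.

### B. A Family of Nested Tests

Write $[d]=\{1,\dots,d\}$.

**Lemma 2.** *To every sequence $\sigma$ of at most $d-1$ distinct elements of $[d]$ one can assign a nondecreasing Boolean function $g_\sigma$ on subsets of $[d]$, such that:*

**P1:** *$g_\sigma([d])=1$.*

**P2:** *$g_\tau\le g_\sigma$ whenever $\tau$ extends $\sigma$.*

**P3:** *If $g_\sigma(Y)=g_\sigma(Y')=1$, then $Y\cap Y'$ contains an element that does not occur in $\sigma$.*

**P4:** *$g_\sigma(Y)$ can be computed with $O(\sqrt d\log^2d)$ membership queries to $Y$.*

This is proved in Appendix D.

### C. The Function

*Proof of Theorem 2:* Form the prefix tree of the sequences in Lemma 2. To each sequence $\sigma$ of length $d-1$, with missing element $v$, attach two leaves $\sigma v^+$ and $\sigma v^-$, both with test $g_\sigma$. We call the nodes *histories*, and say that these two leaves end in $v$. Number the histories $1,\dots,V$ in preorder, so that every subtree is an interval.

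Let $\Sigma_v$ be the set of histories ending in $v$. It has at most $(d+1)(d-1)!\le2\,d!$ elements. For an input $x$, put

$$Y_\sigma=\{v:\ \text{one of }x_v,\ \sigma\text{ is a prefix of the other}\}.$$

Call $\sigma$ *confirmed* if $g_\sigma(Y_\sigma)=1$.

The root is confirmed by P1. Both $Y_\sigma$ and $g_\sigma$ decrease down the tree, so the parent of a confirmed history is confirmed. If $\tau,\tau'$ are distinct children of $\sigma$, then

$$\text{every }v\in Y_\tau\cap Y_{\tau'}\text{ occurs in }\sigma. \tag{4}$$

Indeed, $x_v$ must then be a prefix of $\sigma$, and it ends in $v$. By P2, P3 and (4), at most one child of $\sigma$ is confirmed. The confirmed histories thus form a path. Define $F(x)$ to be the number of its last node.

*Evaluation.* Answer the $t$-th distinct query $v_t$ with the history $(v_1,\dots,v_t)$. After $d-1$ queries we have a sequence $\sigma$ and one unread coordinate $v$. Give it either value $\sigma v^\pm$. By P1 the chosen leaf is confirmed, so the two completions have different values of $F$. Hence $Q(F)=d$.

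*Comparison.* It suffices to compare $F(x)$ with the number of a given history $\tau$. Binary search finds the longest confirmed prefix $\sigma$ of $\tau$ using $O(\log d)$ tests.

Let $\sigma_1,\sigma_2,\dots$ be the children of $\sigma$, of which there are at most $d$, and put $Z_a=Y_{\sigma_1}\cup\dots\cup Y_{\sigma_a}$. If $\sigma_a$ is confirmed, then $g_\sigma(Z_a)=1$ by P2 and monotonicity, while $g_\sigma(Z_{a-1})=0$ by P3 and (4). A second binary search therefore finds the only child that can be confirmed, and one more test checks it.

If no child is confirmed, $F(x)$ is the number of $\sigma$. Otherwise $F(x)$ lies in the interval of the confirmed child. By the choice of $\sigma$, that interval excludes $\tau$. In either case the comparison is decided.

We have used $O(\log d)$ tests, and each membership query about $v$ needs only $x_v$. Now P4 gives $Q_{\rm lev}(F)=O(\sqrt d\log^3d)$. ∎

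## VI. Consequences for the Regularizer

### A. High Dimensional Signals

As the dimension grows, the ratio $\rho_{d,s}$ approaches the trivial bound $N^s$ in exponent. The rate of approach is again governed by $\sqrt d$.

**Theorem 3.** *For $d\ge2$, $0<s<1$ and $m\ge2B$, there is $c_{d,s}>0$, independent of $m$, such that*

$$c_{d,s}\,N^{s(1-\kappa_d/d)}\ \le\ \rho_{d,s}(N)\ \le\ 6\,N^{s\left(1-\frac1{18\sqrt d}\right)}.$$

The proof is in Appendix E.

### B. Images

For $d=2$ the order can be found exactly. Say that the columns of a rectangle are *separated* if all values in one column are smaller than all values in another. Define separated rows likewise.

Columns and rows cannot both be separated. If column $a$ is smaller than column $b$, and row $c$ is smaller than row $e$, then $f(a,e)<f(b,c)<f(a,e)$. This is a gray level analogue of the crossing argument which shows that planar dyadic tilings are recursive (see [11]).

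Let $n=2^{\lceil(1-s)m\rceil}$ and build a structure as follows.

1. Cut the image into squares of side $1/n$.
2. At each later node, halve the width if the columns are separated, and the height if the rows are separated. If neither holds, make any available cut.

**Theorem 4.** *Let $d=2$ and $0<s<1$. This structure satisfies*

$$\Phi(\mathfrak T_\gamma)\le C_s\,N^{s(1-s)/2}\,\Phi^*(S_\gamma)\quad\text{for every }\gamma.$$

*Conversely, at every resolution some image with at most three gray levels has $E(f)\ge c_sN^{s(1-s)/2}E_{\rm lev}(f)>0$. Hence*

$$\rho_{2,s}(N)=\Theta_s\big(N^{s(1-s)/2}\big).$$

Appendix F gives the proof. The rule only compares pixel values, so it is unaffected by strictly increasing changes of contrast. The exponent is largest at $s=1/2$, where the ratio has order $N^{1/8}$.

## VII. Conclusion

A signal can be deeper than all of its sublevel sets by a factor of $\sqrt d$, up to logarithms, and by no more. Underlying this is a nearly quadratic gap between evaluating a function and comparing it with a constant. For the regularizer of [1], we determined the corresponding gap up to a constant for images, and found the asymptotics of its exponent in high dimensions.

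We have not removed the factor $\log^3d$. Our lower bound also needs order $d\log d$ digits per coordinate, and it does not decide whether the bound $k^2$ in Theorem 1 is nearly attained when $m=1$.

## Appendix A: Proof of Theorem 1

We need only consider thresholds that are values of $f$. Given $K$, call a dyadic box of depth at most $K$ *low for $\gamma$* if it lies in $S_\gamma$, and *high for $\gamma$* if it misses $S_\gamma$. A threshold is *contested* at a node that meets both a low box and a high box for it.

**Lemma 3.** *For all integers $K,w\ge1$ there is a dyadic tree of height at most $dw+K^2/w$ with no contested threshold at any leaf.*

*Proof:* Group the digits of each coordinate into consecutive words of length $w$, the last possibly shorter. Read the first word of every coordinate. A box of depth at most $K$ prescribes digits in at most $K/w$ other words.

Proceed in rounds. Take the least threshold contested at the current node, choose a low box for it that meets the node, and read all words in which that box prescribes digits. Each round reads at most $K$ new digits.

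Suppose that round $t$ takes place, with threshold $\gamma_t$. Choose a high box $L'$ for $\gamma_t$ that meets the node at the start of that round. In every round $i\le t$, the threshold $\gamma_t$ was contested, so $\gamma_i\le\gamma_t$. The low box chosen in round $i$ is therefore disjoint from $L'$, and the two prescribe opposite values for some digit. That digit was unread, since both boxes met the current node. Thus each round reads a new noninitial word in which $L'$ prescribes digits, and $t\le K/w$. ∎

Take $K=k\ge1$. If $f$ were nonconstant on a leaf $R$, then $R$ would meet leaves of both labels in a tree of height at most $k$ for $\gamma=\min_Rf$. That threshold would be contested. So the tree of Lemma 3 represents $f$.

If $k\ge\sqrt d$, the choice $w=\lceil k/\sqrt d\rceil$ gives height at most $2k\sqrt d+d\le3k\sqrt d$. For any $k$, take $w=1$ and omit the preliminary reading. There are then at most $k$ rounds of $k$ digits, which gives $k^2$ and also covers $k<\sqrt d$.

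The last argument proves $Q\le Q_{\rm lev}^2$ as well, with coordinates in place of digits and partial assignments in place of boxes. □

## Appendix B: Proof of Corollary 1

Fix surjections $\{0,1\}^B\to\Sigma_v$. Define $f$ by applying $F$ to the symbols encoded by digits $m-B+1,\dots,m$ of the coordinates. Reading a coordinate takes $m$ cuts, so $D_{\rm lev}(f)\le\kappa_dm$.

Fix a structure and a dyadic cube of side $2^{B-m}$. Descend the structure, answering the first $m-B$ digits of each coordinate according to the cube. When a later digit of a coordinate is first requested, obtain its symbol from the adversary of Section V-C and answer according to a fixed encoding of that symbol.

Stop just before this happens for the last of the $d$ coordinates. The current node lies in the cube and contains both completions of the adversary's input. So $f$ is not constant on it.

Any tree representing $f$ extends to a structure, and the node just found must be internal in the original tree. Hence $D(f)\ge d(m-B)\ge dm/2$. □

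## Appendix C: Proof of Lemma 1

Note that $b_\ell$ divides both $b_{\ell+1}$ and $2^\ell$. A step leaves its $\ell$-square exactly when its order is at least $\ell$.

*Property 1.* Inside an $\ell$-square, a step of order $\ell-1$ moves to the adjacent quadrant on the right or below. Steps of smaller order stay in their quadrant. By downward induction on $\ell$, no square is ever reentered, so the walk terminates.

Let $n_\ell$ count the visited $\ell$-squares. Each $(\nu+1)$-square contains at most two steps of order $\nu$, so there are at most $2n_{\nu+1}$ such steps for $\nu<h$.

The quantity $\lfloor i/2^\ell\rfloor+\lfloor j/2^\ell\rfloor$ starts at zero and is at most $2r/2^\ell-2$ at the last cell. Steps of order below $\ell$ do not change it. Before the final exit there are $n_\ell-1$ other steps, and one of order $\nu$ increases it by at least $1-2^{\nu-\ell}/q$. Writing $u_\ell=2^\ell n_\ell/r$, we obtain

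$$u_\ell\le2+\frac1q\sum_{\nu=\ell}^{h-1}u_{\nu+1}.$$

Since $u_h=1$ and $q\ge2h$, downward induction gives $u_\ell\le4$.

*Property 2.* A *front* of a square is a lattice path of upward and rightward unit edges from its bottom left corner to its top right corner. Order its edges along the path. The entry front consists of the left and top sides, and the exit front of the bottom and right sides.

For an $\ell$-square $S$, define a map $\theta_S$ from the entry front to the exit front. Start the walk at the cell of $S$ adjacent to the given edge, and run it until it leaves $S$. Record the exit edge, with its index along that side rounded down to a multiple of $b_\ell$. We claim that $\theta_S$ is nondecreasing in the entry edge and in $z$.

For a single cell, both entries go to the right edge if the cell is open, and to the bottom edge otherwise. So the claim holds.

For a larger square, advance the front across the quadrants in the order northwest, southwest, northeast, southeast. Each advance replaces a consecutive part of the front by the exit front of that quadrant. Apply the quadrant's map on that part and the identity elsewhere. By induction, this map between fronts is nondecreasing in the edge and in $z$.

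Steps between quadrants have order exactly $\ell-1$, and $b_{\ell-1}$ divides $b_\ell$. Thus $\theta_S$ is the composition of these four maps with a final rounding on each exit side. That rounding also preserves order, which proves the claim. Every right edge comes after every bottom edge, so $H$ is nondecreasing.

*Property 3.* Put $z^*_{ji}=1-z_{ij}$. The walk on $z^*$ is the transpose of the walk on $z$, so $H(z^*)=0$. If the conclusion failed, we would have $z'\le z^*$, contradicting property 2.

*Property 4.* Let $\beta$ be an $\ell$-band with an open row. The walks before and after opening $\beta$ agree until they first reach it. They do so in its top row: the starting cell and all landings of steps of order at least $\ell$ have row index divisible by $b_\ell$, and a step of smaller order can change bands only by moving down one row.

While in this $\ell$-square, neither walk can rise above $\beta$ or pass below the open row. Both therefore leave through the right side of $\beta$. This step has the same order, at least $\ell$, for both walks, so rounding brings them to the same position. Neither returns to the square, and their outcomes agree. □

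## Appendix D: Proof of Lemma 2

We process $\sigma$ one element at a time, calling an element *unread* until it has appeared. Fix a power of two $q$ with $\log d\le q<2\log d$. All ties are broken by a fixed rule.

*Phases.* A phase begins with $n\ge2$ unread elements and lasts for $\lfloor n/2\rfloor$ readings. The first phase has $n=d$. Each phase maintains a test, which is frozen when the phase ends. We define $g_\sigma$ as the conjunction of the tests of all phases begun so far.

In a phase, let $r=2^h$ be the largest power of two not exceeding $\max\{1,\sqrt{n/2}/q\}$. Then $r^2\le\lceil n/2\rceil$ and $2h\le\log d\le q$.

Place a distinct unread element, its *token*, in each cell of an $r\times r$ array. Give every band $\beta$ a list $\Lambda_\beta$, initially empty. For $Y\subseteq[d]$, declare a cell open if $Y$ contains its token and every entry of the lists of all bands containing the cell. This defines an array $z(Y)$.

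Keep a second system of lists for the transposed token array, updated by the same rules, and let $z'(Y)$ be its array. The test of the phase is

$$H(z(Y))\wedge H(z'(Y)).$$

*Updates.* Reading an element that is not a token changes nothing. Reading a token causes a *replacement*: append it to the list of its cell, and choose as the new token an unread element that is not already a token. One exists because at least $r^2$ elements remain unread throughout the phase.

To keep the lists short, we sometimes *collapse* a band $\beta$ of scale at least 1. The weight of a row of $\beta$ is the total length of the lists of the proper subbands meeting that row. Choose a row of least weight. Append those lists, and the tokens of that row of $\beta$, to $\Lambda_\beta$. Then empty the lists of all proper subbands of $\beta$. Tokens stay in place.

Each band $\beta$ of scale at least 1 counts the replacements inside it. Its counter is reset whenever $\beta$ or a band containing it is collapsed. If a replacement brings some counters to their limits $q|\beta|$, where $|\beta|$ is the number of cells, collapse the largest such band. These bands are nested, so afterward all counters are below their limits.

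*Monotonicity, P1 and P3.* Monotonicity follows from Lemma 1(2). For $Y=[d]$ all cells are open and the walks follow row 0, which gives P1. If $Y$ and $Y'$ are accepted, apply Lemma 1(3) to $z(Y)$ and $z'(Y')$ in the latest phase. It gives a token in $Y\cap Y'$, and the tokens of that phase are unread.

*P2.* A replacement or a new phase only adds requirements. Consider a collapse of $\beta$, and fix $Y$. Cells outside $\beta$ are unaffected.

If no cell of $\beta$ is open afterward, the array has decreased. Otherwise $Y$ contains the new list $\Lambda_\beta$ and the lists of all bands containing $\beta$. The chosen row was then entirely open before the collapse. By Lemma 1(4), the old value of $H$ equals its value with all of $\beta$ open, which is at least the new value.

*P4.* Count list entries with multiplicity, and define the mass

$$\mu(\beta)=\sum_{\beta'\subseteq\beta}\mathrm{height}(\beta')\,|\Lambda_{\beta'}|,$$

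where the sum is over bands. A replacement inside $\beta$ adds 1 to the mass. A collapse of $\beta'\subseteq\beta$ adds at most $|\beta'|$. Indeed, it removes the sum of the row weights of $\beta'$, and adds $\mathrm{height}(\beta')$ times the least row weight, plus $|\beta'|$ for the tokens.

Suppose that $t$ replacements have occurred in $\beta$ since the last collapse of a band strictly containing it, or since the phase began if there was none. At the start of this period, all lists and counters inside $\beta$ were zero. Each later collapse of $\beta'\subseteq\beta$ accounts for $q|\beta'|$ replacements, and each replacement is counted at most once per scale. Therefore

$$\mu(\beta)\le t+ht/q\le2t. \tag{5}$$

If $\beta$ has scale $\ell<h$, then $t$ is at most its parent's counter, so $t\le4q|\beta|$. By (5), $|\Lambda_\beta|\le8q2^\ell$. Since the phase has at most $n/2$ replacements, (5) also shows that the lists at scale $h$ have total length at most $n/b_h\le nq/r$.

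To run the walk, query the tokens of the visited cells and the lists of the bands containing them, reading each list once. By Lemma 1(1), the number of queries is at most

$$4r+\sum_{\ell<h}\frac{4r}{2^\ell}\cdot q\cdot8q2^\ell+\frac{nq}{r}
=4r+32hq^2r+\frac{nq}r=O(q^2\sqrt n).$$

Here we used $h\le q/2$, $r\ge\sqrt{n/2}/(2q)$, and $r\le\sqrt n/q$ when $h\ge1$.

The same bound holds for $z'$. The value of $n$ falls by a factor of at least $3/2$ between phases. Summing over phases gives $O(q^2\sqrt d)=O(\sqrt d\log^2d)$. □

## Appendix E: Proof of Theorem 3

*Lower bound.* Take $f$ from Corollary 1. By (2), $E_{\rm lev}(f)\le V2^{s\kappa_dm}$.

Every structure has at least $2^{-dB}N$ nodes on which $f$ is nonconstant. Each has volume at least $1/N$. Since $f$ is integer valued, each is internal in $\mathfrak T_\gamma$ for a set of thresholds of measure at least 1. By (3),

$$E(f)\ge(2^s-1)2^{-dB}N^s.$$

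Dividing gives the bound.

*Upper bound.* Put $K=\lfloor m\sqrt d/6\rfloor$ and $\delta=2^{-sK/3}$. We construct a structure with

$$\Phi(\mathfrak T_\gamma)\le4\delta N^s\,\Phi^*(S_\gamma)\quad\text{for all }\gamma. \tag{6}$$

This suffices, because $4\delta\le6N^{-s/(18\sqrt d)}$.

Inequality (6) holds for every structure if $K=0$, if $S_\gamma$ is empty or the whole cube, or if $\Phi^*(S_\gamma)>1/\delta$. Assume $K\ge1$ and consider only the remaining thresholds among the values of $f$.

For each of them, fix an optimal tree $T_\gamma$. Call its leaves *deep* if their depth exceeds $K$, and *shallow* otherwise. The deep leaves have total volume at most $2^{-sK}\Phi(T_\gamma)\le\delta^2$.

Begin with the tree of Lemma 3, taking $w=\lfloor m/2\rfloor\ge m/3$. Call $\gamma$ *good* at a leaf $R$ of this tree if the deep leaves of $T_\gamma$ cover at most a fraction $\delta$ of $R$. For each $\gamma$, the leaves at which it is not good have total volume at most $\delta$.

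If $\gamma$ is good at $R$, some shallow leaf of $T_\gamma$ meets $R$. By Lemma 3, all such leaves are high or all are low. Let $\gamma_1$ be the largest good threshold of the high kind, and $\gamma_2$ the smallest of the low kind. Refine $R$ by following $T_{\gamma_1}$ and then $T_{\gamma_2}$, each to depth at most $K$. Omit either one if it does not exist.

Apart from pieces of total volume at most $2\delta|R|$, each resulting piece lies in a shallow leaf of each tree used. On such a piece, $f>\gamma_1$ and $f\le\gamma_2$, so every good threshold is decided.

The tree built so far has height at most

$$dw+\frac{K^2}{w}+2K\le dm\Big(\frac12+\frac1{12}+\frac13\Big)\le dm-\frac K3 .$$

Complete it arbitrarily to a structure. For each threshold under consideration, the undecided pieces have total volume at most $3\delta$. Leaves of $\mathfrak T_\gamma$ inside them contribute at most $3\delta N^s$ to $\Phi$. The other leaves contribute at most $2^{s(dm-K/3)}=\delta N^s$. Since $\Phi^*(S_\gamma)\ge1$, this proves (6). □

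## Appendix F: Proof of Theorem 4

Implied constants depend only on $s$. Recall that $M^{1-s}\le n\le2M^{1-s}$ and $N=M^2$.

*Upper bound.* Let $T$ be an optimal tree for a nontrivial set $S_\gamma$. Let $R=I\times J$ be an internal node of $\mathfrak T_\gamma$, and let $U$ be the smallest node of $T$ containing $R$. Since $R$ meets both $S_\gamma$ and its complement, $U$ is internal. By symmetry, it suffices to treat the case where $T$ halves the width of $U$. Then $U=I\times J_U$ with $J\subseteq J_U$.

If $|J|\ge1/n$, charge $|R|^{1-s}$ to $U$. The total charge of this kind to $U$ is at most

$$\sum_{1\le2^j\le n}2^j|J_U|\,(|I|2^{-j})^{1-s}=O(n^s)\,|U|^{1-s}.$$

If $|J|<1/n$, then $R$ was created after step 1, so $|I|\le1/n$. We claim that $T$ has a node $W=I'\times J$ with $I'\subseteq I$.

Suppose not, and let $\hat J$ be the dyadic parent of $J$. Every leaf of $T$ meeting $R$ descends from $U$, and the vertical interval never equals $J$ along the way. The vertical interval of each such leaf therefore contains $\hat J$. Consequently each pixel column of $I\times\hat J$ lies entirely inside or entirely outside $S_\gamma$, and both kinds occur.

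Some ancestor $I''\times\hat J$ of $R$, with $I''\supseteq I$, had its height halved in step 2. But its columns are separated, so the rule would have halved its width. This proves the claim.

Charge $|R|^{1-s}$ to $W$. The intervals $I$ involved in charges to $W$ contain $I'$ and have length at most $1/n$, while $|I'|\ge1/M$. These charges form a geometric sum of size $O((M/n)^{1-s})|W|^{1-s}$.

Both $n^s$ and $(M/n)^{1-s}$ are $O(M^{s(1-s)})$. Summing over the nodes of $T$ gives

$$\Psi(\mathfrak T_\gamma)=O(M^{s(1-s)})\,\big(\Psi(T)+\Phi(T)\big),$$

and (3) yields the upper bound.

*Lower bound.* The finitely many resolutions $m<1/s$ are covered by $E\ge E_{\rm lev}$. Assume $m\ge1/s$, so that $2\le n\le M/2$.

Let $A_1$ be the union of the even pixel rows. Let $A_0$ consist of the pixels of $A_1$ whose column index is a multiple of $M/n$. Set $f=0$ on $A_0$, $f=1$ on $A_1\setminus A_0$, and $f=2$ elsewhere.

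Cutting the image into rows gives $\Phi^*(A_1)\le M^s$. To represent $A_0$, cut the image into $n$ vertical strips, isolate the first column of each strip by repeated halving, and cut these columns into pixels. Thus

$$\Phi^*(A_0)\le n\sum_{j\ge1}(2^{-j}/n)^{1-s}+nM\cdot M^{-2(1-s)}=O(M^s).$$

Hence $E_{\rm lev}(f)=O(M^s)$.

In any structure, consider the nodes of area $2/(nM)$ that meet $A_1$. Their total area is at least $1/2$. If such a node has height at least $2/M$, it meets rows of both parities. Otherwise it is a segment of an even row of width $2/n$, and it meets both $A_0$ and $A_1\setminus A_0$. In either case $f$ is nonconstant on it. By (3),

$$E(f)\ge\tfrac12(2^s-1)(nM/2)^s.$$

Therefore $E(f)/E_{\rm lev}(f)=\Omega(n^s)=\Omega(N^{s(1-s)/2})$. □
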